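# Time-Varying Gaussian Process Bandits Remain Learnable When the Prior Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for Gaussian process bandits with an unknown prior are stated in terms of the maximum information gain. In time-varying problems this quantity can grow linearly even when the problem is easy. Such bounds therefore leave open whether every problem that is solvable with the prior is also solvable without it. We show that it is, for arbitrary spatio-temporal Gaussian priors on a fixed finite domain. With $N$ arms and $M$ candidate priors we obtain regret $\tilde{\mathcal O}(\sqrt{NT(\mathrm{OPT}+\log 2M)})$, where $\mathrm{OPT}$ is the regret of the best policy that knows the true prior. For large domains we prove, with only logarithmic dependence on $N$, that the maximum information gain can be replaced by the *minimum* information gain, the least information with which adaptive linear measurements can locate good arms. A converse shows that this quantity characterises no-regret learning. Not knowing the prior still has a polynomial price: two priors can each allow regret $\tilde{\mathcal O}(\sqrt T)$ and together force $\tilde\Omega(T^{3/4})$. Without Gaussianity, constant regret can become linear.

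## 1 INTRODUCTION

A Gaussian process (GP) bandit algorithm needs a prior, and its user often has only a list of candidates. For a fixed objective, one can build a learner for each candidate and combine the learners by Regret Balancing (Pacchiano et al., 2020). Ziomek et al. (2025) observed that this approach breaks down when the objective or the available arms change with time. Their algorithm PE-GP-UCB attains regret $\tilde{\mathcal O}(\sqrt{MT\max_p\gamma_T^p})$ for $M$ candidates, where $\gamma^p_T$ is the maximum information gain (MIG) of candidate $p$.

Regret Balancing inherits the guarantees of its base learners, however those were obtained. A bound in terms of the MIG does not. For instance, an i.i.d. shock shared by all arms makes the MIG linear in $T$ without affecting which arm is best. We would like to know whether low regret under the known prior, achieved by *any* policy, implies low regret under an unknown one.

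There is a real obstacle. In a time-varying problem, a missed observation cannot be made later. Testing one prior may thus cause mistakes under another, and each mistake loses further observations. We show that this cascade can make learning impossible for general priors, and that it cannot do so for Gaussian ones. Our results are as follows.

- On a domain of $N$ arms, the MIG can be replaced by the optimal known-prior regret itself, at the cost of a factor $\sqrt N$ (Theorem 4.2).
- With only logarithmic dependence on $N$, the MIG can be replaced by a minimum information gain (Theorem 4.1). This quantity characterises learnability (Theorem 6.1 and Corollary 6.2).
- A polynomial loss is unavoidable with two Gaussian priors (Theorem 7.1), and learnability can be lost altogether with non-Gaussian ones (Theorem 7.2).

The upper bounds assume no stationarity, separability or smoothness. They do not depend on the complexity of the false candidates.

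**Related Work on time-varying GP bandits** Bogunovic et al. (2016) introduced a Markov drift model, for which Mandl and Kekkonen (2026) sharpened the MIG and regret bounds. For separable stationary kernels, Bardou and Thiran (2025) describe when sublinear regret is possible in terms of the temporal spectrum. All three assume a known prior. Like Bardou and Thiran, we use an observer who sees every arm as a lower bound on regret.

**Related Work on unknown priors and master algorithms** The closest result is that of Ziomek et al. (2025). For static objectives, Sandberg and Haghir Chehreghani (2025) bound the regret of Thompson sampling by a hyperprior-weighted MIG. CORRAL (Agarwal et al., 2017) combines base algorithms that satisfy a stability condition, which a Bayes-optimal policy need not satisfy.

**Related Work on information-theoretic bounds** We account for information by the chain rule, following Russo and Van Roy (2016). Dong and Van Roy (2018), Russo and Van Roy (2022) and, for changing environments, Min and Russo (2023) bound regret by the rate–distortion function of a near-optimal action. The common-shock example is also due to Min and Russo. These bounds carry an information ratio that grows polynomially with the number of arms or the dimension. We show that for GP priors this factor becomes polylogarithmic once the compression is restricted to adaptive linear measurements.

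## 2 PROBLEM STATEMENT

Let $\mathcal X$ be a set of $N\ge2$ arms. At step $t\in[T]$ the learner is shown a nonempty set $\mathcal X_t\subseteq\mathcal X$, chooses $x_t\in\mathcal X_t$ and observes $y_t=f(x_t,t)+\epsilon_t$. The noise variables $\epsilon_t\sim\mathcal N(0,R^2)$ are independent and $R>0$. The sequence $(\mathcal X_t)$ is arbitrary but fixed in advance. We write $\mathcal D_t$ for the data after $t$ steps, $x_t^*$ for a maximiser of $f(\cdot,t)$ on $\mathcal X_t$, and
$$R_T=\sum_{t=1}^T\big(f(x_t^*,t)-f(x_t,t)\big).$$

The function is drawn from an unknown member $p^*$ of a known set $\mathcal U$ of $M$ Gaussian priors on $\mathcal X\times[T]$. All prior means lie in $[-B,B]$ and all prior variances are at most $1$. Let $\mathrm{OPT}^p_T$ be the smallest value of $\mathbb E R_T$ under $p$ among policies that know $p$ and all the sets $\mathcal X_t$.

Constants $C$ depend only on $R$ and $B$. The notation $\tilde{\mathcal O}$ also hides powers of $\log(NT)$, but never $\log M$.

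**Gaussian Process Model** Under a given prior, write $f(x,t)=m(x,t)+\langle\phi(x,t),w\rangle$. Here $w\sim\mathcal N(0,I)$ is finite-dimensional, the features span its space, and $\|\phi\|\le1$. The posterior mean of $f$ under $p$ given $\mathcal D_{t-1}$ is $\mu^p_{t-1}$.

**Minimum Information Gain** A *probe* is a finite sequence of measurements $z_i=\langle u_i,w\rangle+\zeta_i$ with independent $\zeta_i\sim\mathcal N(0,1)$. Each $u_i$ may depend on the earlier outcomes and on an independent seed. A probe can therefore measure any linear functional of $f$, past or future, at any precision. It is used only in the analysis.

Given its transcript $Z$, which includes the seed, $w$ is Gaussian with covariance $\Sigma=(I+\sum_iu_iu_i^\top)^{-1}$. The information gained is $I(f;Z)=\frac12\mathbb E\log\det\Sigma^{-1}$. The *loss* of the probe is $\ell(Z)=\sum_t\ell_t(Z)$, where
$$\ell_t(Z)=\mathbb E\Big[\max_{x\in\mathcal X_t}f(x,t)-\max_{x\in\mathcal X_t}\mathbb E[f(x,t)\mid Z]\Big].$$
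The *minimum information gain* and the associated complexity are
$$\iota^p_T(\ell)=\inf\{I(f;Z):\ell(Z)\le\ell\},\qquad \mathcal C^p_T=\inf_{\ell\ge0}\Big\{\ell+\sqrt{T\,\iota_T^p(\ell)}\Big\}.$$

## 3 PRELIMINARIES

Fix $\delta\in(0,1]$ and set
$$\beta=\sqrt{2\log(N/\delta)}\ge1,\qquad v=1+R^2,\qquad H=B+\beta.$$
We use two standard tools.

**Lemma 3.1.** *Let $(g_x)$ be at most $N$ centred Gaussian variables with standard deviations $s_x\le2$. Every random index $X$ satisfies $\mathbb Eg_X\le\beta\,\mathbb Es_X+\delta$.*

This follows from $g_X\le\beta s_X+\sum_x(g_x-\beta s_x)_+$ and the tail bound
$$\mathbb E(g_x-\beta s_x)_+\le s_x\delta/(2N).\tag{1}$$

The second tool is aggregation by a tempered posterior (Walker and Hjort, 2001). Let $\omega_t(p)$ be proportional to the square root of the marginal likelihood of $\mathcal D_{t-1}$ under $p$. With $[\cdot]$ denoting clipping to $[-H,H]$, define
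$$\hat\mu_t(x)=\sum_{p\in\mathcal U}\omega_t(p)\,[\mu^p_{t-1}(x,t)],\qquad e_t(x)=[\mu^{p^*}_{t-1}(x,t)]-\hat\mu_t(x).$$

**Lemma 3.2.** *Under any policy, $\sum_t\mathbb E\,e_t(x_t)^2\le(8v+4H^2)\log M$.*

The proof is in Supplementary Section A.

## 4 GP BANDITS WITH INVERSE GAP WEIGHTING

Our algorithm uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) relative to a base measure, as in Zhu and Mineiro (2022). Here the candidate priors supply the base measure. Let $P^p_t(x)$ be the posterior probability under $p$ that $x^*_t=x$, given $\mathcal D_{t-1}$. There are two variants:

- *focused*, with $h_t(x)=\max_{p\in\mathcal U}P_t^p(x)$ and $S=\min\{M,N\}$;
- *flat*, with $h_t(x)=1$ and $S=N$.

In both, $h_t\ge P_t^{p^*}$ and $\sum_xh_t(x)\le S$.

**Algorithm 1 (GP-IGW).** Given $\eta>0$ and $\delta$, for $t=1,\dots,T$:

1. Find $\hat x_t\in\arg\max_{x\in\mathcal X_t}\hat\mu_t(x)$ and set $\hat\Delta_t(x)=\hat\mu_t(\hat x_t)-\hat\mu_t(x)$.
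2. For $x\in\mathcal X_t\setminus\{\hat x_t\}$, set $q_t(x)=h_t(x)/(S+\eta\hat\Delta_t(x))$. Put the remaining mass on $\hat x_t$.
3. Query $x_t\sim q_t$, then update all posteriors and weights.

Any candidate can ask for an arm to be explored, but the request is discounted by the arm's estimated cost. An over-dispersed false prior therefore cannot take over the search.

**Theorem 4.1.** *For either variant and every probe $Z$, with loss and information evaluated under $p^*$,*
$$\mathbb ER_T\le\frac{3ST}{\eta}+\eta(8v+4H^2)\log M+18\beta^2\ell(Z)+324\,\eta v\beta^6I(f;Z)+22\beta^2\delta T.$$
*In particular, suppose $\mathcal C_T^{p^*}\le c$. Then $\delta=1/T$ and $\eta=T\sqrt S/(c+\sqrt{T\log2M})$ give*
$$\mathbb ER_T=\tilde{\mathcal O}\Big(\sqrt S\,\big(c+\sqrt{T\log 2M}\big)\Big).$$

**Theorem 4.2.** *Suppose $\mathrm{OPT}^{p^*}_T+\log M\le\rho T$ for some $\rho\in(0,1/N]$. The flat variant with $\delta=\rho$ and $\eta=\sqrt{N/\rho}$ satisfies*
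$$\mathbb ER_T\le C\beta^5\,T\sqrt{N\rho}.$$

Taking $\rho=(\mathrm{OPT}^{p^*}_T+\log2M)/T$ gives the bound in the abstract, which is trivial when this value exceeds $1/N$.

## 5 PROOF OF THE REGRET BOUNDS

We begin with two lemmas about a single step. In both, $f_x=m_x+g_x$ with $g_x=\langle\phi_x,w\rangle$ and $\|\phi_x\|\le1$, and $x$ ranges over at most $N$ arms. The first lemma says that two independent near-maximisers must be close to each other.

**Lemma 5.1.** *Let $X$ and $X'$ be random arms that are independent of each other, although each may depend on $w$. Put*
$$D=\mathbb E\|\phi_X-\phi_{X'}\|,\qquad\Delta=\mathbb E[\max f-f_X]+\mathbb E[\max f-f_{X'}].$$
*Then $\beta D\le18\beta^2\Delta+\delta$.*

*Proof.* For a fixed arm $x'$, Lemma 3.1 gives
$$\mathbb Eg_X=\mathbb E(g_X-g_{x'})\le\beta\,\mathbb E\|\phi_X-\phi_{x'}\|+\delta.\tag{2}$$
Averaging over the law of $X'$ and using independence, we get $\mathbb Eg_X\le\beta D+\delta$. The same holds for $X'$.

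Let $g'$ be a copy of $g$ that is independent of everything else, and let $s=1/(6\beta)$. The vector $\tilde f=m+\sqrt{1-s^2}\,g+sg'$ has the law of $f$. Moreover,
$$\max\tilde f\ge\tfrac12(\tilde f_X+\tilde f_{X'})+\tfrac12|\tilde f_X-\tilde f_{X'}|.$$
Given $(w,X,X')$, the last difference is Gaussian with standard deviation $s\|\phi_X-\phi_{X'}\|$. The last term therefore has expectation at least $sD/\sqrt{2\pi}\ge sD/3$. Since $1-\sqrt{1-s^2}\le s^2$, taking expectations gives
$$0\ge-\Delta/2-s^2(\beta D+\delta)+sD/3.$$
Substituting the value of $s$ proves the claim. ∎

The next lemma is the main step. If a probe can locate a much better arm than Thompson sampling does, then it must be informative about the arms that Thompson sampling plays. The statement was inspired by the decision-tree inequalities of O'Donnell et al. (2005) and Schramm and Steif (2010), which the proof does not use.

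**Lemma 5.2.** *Let $P$ be the law of the maximiser $x^*$ of $f$, and let $r=\mathbb Eg_{x^*}=\mathbb E\max f-\sum_xP(x)m_x$. For a probe $Z$ with one-step loss $\ell$, let $V(x)=\operatorname{Var}(\mathbb E[f_x\mid Z])$. Then*
$$r\le18\beta^2\ell+18\beta^3\sum_xP(x)\sqrt{V(x)}+20\beta^2\delta.$$

*Proof.* Let $\mathcal N(\mu,\Sigma)$ be the law of $w$ given $Z$. Without changing the joint law of $(Z,w)$, we may write
$$w=\mu+\Sigma^{1/2}w',$$
where $w'$ is standard Gaussian and independent of $Z$. Let $X$ maximise $m_x+\langle\phi_x,\mu\rangle$ and let $X'$ maximise $m_x+\langle\phi_x,w'\rangle$. These two arms are independent, $X'$ has law $P$, and $\mathbb E[\max f-f_X]=\ell$.

Put $A=\mathbb E\,\Sigma^{1/2}$. Since $w'$ has the law of $w$ and $\mathbb E\mu=0$,
$$\mathbb E\max f=\mathbb E[m_{X'}+\langle\phi_{X'},w'\rangle],\qquad \mathbb Ef_{X'}=\mathbb E[m_{X'}+\langle\phi_{X'},Aw'\rangle].$$
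Subtracting and applying Lemma 3.1,
$$\mathbb E[\max f-f_{X'}]=\mathbb E\langle(I-A)\phi_{X'},w'\rangle\le\beta\sum_xP(x)\|(I-A)\phi_x\|+\delta.$$
From $0\preceq\Sigma\preceq\Sigma^{1/2}\preceq I$ we get
$$(I-A)^2\preceq I-A\preceq I-\mathbb E\Sigma=\operatorname{Cov}(\mu),$$
so $\|(I-A)\phi_x\|^2\le V(x)$.

Finally, apply (2) to $x^*$ and average the fixed arm over the law of $X$. As $x^*$ and $X'$ have the same law, this gives $r\le\beta D+\delta$. Lemma 5.1 completes the proof. ∎

**Bound on instantaneous regret** Run the probe on the same $f$ as the algorithm, with independent noise and seed. Given $\mathcal D_{t-1}$, the vector $w$ is Gaussian and $Z$ is still a probe. Lemma 5.2 thus applies conditionally, after standardising $w$. It involves $P=P_t^{p^*}$, the variances
$$V_t(x)=\operatorname{Var}\big(\mathbb E[f(x,t)\mid Z,\mathcal D_{t-1}]\,\big|\,\mathcal D_{t-1}\big),$$
and a conditional loss whose mean is $\ell_t(Z,\mathcal D_{t-1})$.

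We drop the index $t$ for the moment. The conditional expected regret is $r+\sum_x(P(x)-q(x))\mu^{p^*}(x)$. Let $\kappa=\max_x|\mu^{p^*}(x)-[\mu^{p^*}(x)]|$ be the clipping error. Jensen's inequality and (1) give $\mathbb E\kappa\le\sum_x\mathbb E(|f(x,t)|-H)_+\le\delta$. With $a=|e|+18\beta^3\sqrt V$, the conditional regret is at most
$$18\beta^2\ell+20\beta^2\delta+2\kappa+\sum_xq\hat\Delta+\sum_xq|e|+\sum_xP(a-\hat\Delta).$$

The first sum is at most $S/\eta$, and the second is at most $1/\eta+\frac\eta4\sum_xqe^2$. For the third, note that $q(\hat x)\ge h(\hat x)/S$, so $P\le(S+\eta\hat\Delta)q$ at every arm. Wherever $P>0$,
$$Pa\le\frac{P^2}{\eta q}+\frac\eta4qa^2\le P\Big(\frac S\eta+\hat\Delta\Big)+\frac\eta2q\,(e^2+324\beta^6V).$$

**Bound on cumulative regret** Summing over arms and steps and using Lemma 3.2, we obtain
$$\begin{aligned}\mathbb ER_T\le{}&\frac{3ST}\eta+\eta(8v+4H^2)\log M+22\beta^2\delta T\\&+18\beta^2\sum_t\ell_t(Z,\mathcal D_{t-1})+162\,\eta\beta^6\sum_t\mathbb EV_t(x_t).\end{aligned}\tag{3}$$

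**Expressing the bound in terms of the probe** More data cannot increase the loss, so $\ell_t(Z,\mathcal D_{t-1})\le\ell_t(Z)$.

Given $(\mathcal D_{t-1},x_t)$, the observation $y_t$ is Gaussian with variance at most $v$. It remains Gaussian when we also condition on $Z$. The Kullback–Leibler divergence of the second law from the first is at least the squared difference of their means divided by $2v$. The arm $x_t$ is independent of $(f,Z)$ given $\mathcal D_{t-1}$. Hence the chain rule and data processing give
$$\sum_t\mathbb EV_t(x_t)\le2v\sum_tI(Z;y_t\mid\mathcal D_{t-1},x_t)=2v\,I(Z;\mathcal D_T)\le2v\,I(Z;f).\tag{4}$$
This proves Theorem 4.1. ∎

**Comparison with the optimal policy** Let $F_t$ be the probe that observes every available arm at every step before $t$, with noise variance $R^2$. Its posterior covariance is $(I+G_t)^{-1}$, where
$$G_t=R^{-2}\sum_{s<t}\sum_{x\in\mathcal X_s}\phi(x,s)\phi(x,s)^\top.$$
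The data of any policy before step $t$ can be simulated from $F_t$, so
$$\sum_t\ell_t(F_t)\le\mathrm{OPT}_T.\tag{5}$$

**Lemma 5.3.** *Let $Y$ be a probe whose measurement vectors depend only on its seed. If its posterior covariance satisfies $\mathbb E\Sigma\preceq\lambda(I+G_t)^{-1}$, then*
$$\ell_t(Y)\le\lambda\big(18\beta^2\ell_t(F_t)+20\beta^2\delta\big).$$

*Proof.* Write $\phi^*=\phi(x_t^*,t)$, and for a symmetric matrix $A$ let $\Lambda(A)=\mathbb E\langle\phi^*,Aw\rangle$. The vector $\phi^*$ is a subgradient of the convex function $w\mapsto\max_{x\in\mathcal X_t}f(x,t)$. For a unit vector $u$, the quantity $\langle u,\phi^*\rangle$ is therefore nondecreasing in $\langle u,w\rangle$ when the orthogonal components are held fixed. Thus $\Lambda(uu^\top)\ge0$, and the linear map $\Lambda$ is monotone for the order $\preceq$.

Given $w$ and the seed, the error $w-\mathbb E[w\mid Y]$ has mean $\Sigma w$. Also, $\Sigma$ is independent of $w$. Evaluating the posterior mean at $x_t^*$ gives
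$$\ell_t(Y)\le\mathbb E\langle\phi^*,w-\mathbb E[w\mid Y]\rangle=\Lambda(\mathbb E\Sigma)\le\lambda\Lambda\big((I+G_t)^{-1}\big).$$
By the same identity, $\Lambda((I+G_t)^{-1})=\mathbb E\langle\phi^*,w-\mathbb E[w\mid F_t]\rangle$. We bound this by Lemma 5.2, applied conditionally on $F_t$ with the empty probe. ∎

The flat variant plays every available arm with probability at least $\alpha=1/(N+2\eta H)$. We can implement it by first drawing independent labels $\xi_s$, each equal to a given $x\in\mathcal X_s$ with probability $\alpha$ and blank otherwise. The algorithm plays $\xi_s$ if it is not blank, and otherwise samples from the remaining mass of $q_s$.

The labelled observations before step $t$ form a probe $Y_t$ of the kind in Lemma 5.3. Its vectors $u_s=\phi(\xi_s,s)/R$ are independent, with $u_s=0$ for a blank label. The labels are independent of $f$ given $\mathcal D_{t-1}$, so $\ell_t(\mathcal D_{t-1})\le\ell_t(Y_t)$.

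Let $\theta=1/(1+R^{-2})$. For any $A\succeq I$, the Sherman–Morrison formula gives
$$\mathbb E(A+u_su_s^\top)^{-1}\preceq A^{-1}-\theta A^{-1}\mathbb E[u_su_s^\top]A^{-1}\preceq\big(A+\theta\,\mathbb E[u_su_s^\top]\big)^{-1}.$$
Applying this to one summand at a time,
$$\mathbb E\Sigma\preceq(I+\theta\alpha G_t)^{-1}\preceq\lambda(I+G_t)^{-1},\qquad\lambda=1/(\theta\alpha).$$
With $\delta=\rho$, Lemma 5.3 and (5) yield $\sum_t\ell_t(\mathcal D_{t-1})\le38\beta^2\lambda\rho T$.

Now use (3) with the empty probe, for which $V_t=0$. For $\eta=\sqrt{N/\rho}$ and $N\rho\le1$ we have $\lambda\rho\le C\beta\sqrt{N\rho}$ and $\eta\log M\le T\sqrt{N\rho}$. This proves Theorem 4.2. ∎

## 6 DISCUSSION

Theorem 4.1 shows that a small minimum information gain is sufficient for low regret. It is also necessary, as the next theorem shows.

Let $\Pi$ be the projection onto the span of the differences $\phi(x,t)-\phi(x',t)$, for $x,x'\in\mathcal X_t$ and $t\in[T]$. Define
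$$b_t=\Pi\,\mathbb E\phi(x^*_t,t),\qquad\bar\gamma^p_T=\tfrac12\log\det\Big(I+R^{-2}\sum_tb_tb_t^\top\Big).$$
This measures how much the overall level of the rewards can reveal about the differences between arms.

The quantity $\bar\gamma_T^p$ vanishes if $\mathcal X_t=\mathcal X$ and the prior is invariant under a transitive group of permutations of $\mathcal X$. In that case $\mathbb E\phi(x_t^*,t)$ is the average feature at step $t$, whose inner product with $\phi(x,s)$ does not depend on $x$. This covers every spatially stationary prior on a periodic grid, whatever its behaviour in time.

**Theorem 6.1.** *Suppose $\mathrm{OPT}^p_T\le\rho T$ with $\rho\in(0,1]$, and let $\beta=\sqrt{2\log(N/\rho)}$. Then*

*(A)* $\ \mathcal C^p_T\le C\beta^2\,T(N\rho)^{1/3}$;

*(B)* $\ \mathcal C^p_T\le C\beta\,T\rho^{1/16}+\sqrt{T\bar\gamma^p_T}$.

The proof is in Supplementary Section B. For part (B), we show that a policy with low regret cannot gather much information about the differences between arms, beyond $\bar\gamma^p_T$.

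**Corollary 6.2.** *Fix $N$, $R$ and $B$, and consider candidate sets $\mathcal U_T$ with $\log|\mathcal U_T|=o(T)$. The following are equivalent:*

1. *$\max_p\mathrm{OPT}^p_T=o(T)$;*
2. *$\max_p\mathcal C^p_T=o(T)$;*
3. *suitably tuned, GP-IGW has expected regret $o(T)$ uniformly over $p^*\in\mathcal U_T$.*

*Suppose instead that $N\le T^{\mathcal O(1)}$, $|\mathcal U_T|\le T^{o(1)}$ and $\max_p\bar\gamma_T^p\le T^{1-\Omega(1)}$. Then the equivalence holds with $T^{1-\Omega(1)}$ in place of $o(T)$.*

*Proof.* Theorem 6.1 gives 1 ⇒ 2, by part (A) in the first regime and part (B) in the second. For 2 ⇒ 3, let $c=\max_p\mathcal C_T^p$. Use Theorem 4.1 with the stated $\eta$ and with $\delta=(c+\sqrt{T\log2M})/T$. The regret is then at most $C\sqrt S\beta^6\delta T$. The implication 3 ⇒ 1 is immediate. ∎

The new complexity is never much larger than the usual one. Use a run of known-prior Thompson sampling as the probe. Its information is at most $\gamma_T^p$, and the posterior variances at its queries sum to at most $2v\gamma_T^p$. By Lemma 3.1 its regret, and hence its loss, is at most $\beta\sqrt{2vT\gamma^p_T}+\delta T$. Thus $\mathcal C_T^p=\tilde{\mathcal O}(1+\sqrt{T\gamma_T^p})$, and Theorem 4.1 recovers the rate of PE-GP-UCB in expectation, up to logarithms.

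When the prior is known, no tuning is needed. The conditional regret of ordinary Thompson sampling is the quantity $r$ of Lemma 5.2, and (4) holds for every policy. By Cauchy–Schwarz, its regret is therefore $\tilde{\mathcal O}(1+\mathcal C^p_T)$.

The minimum information gain also gives better rates in the standard drift model.

**Corollary 6.3.** *Let $\mathcal X_t=\mathcal X$, and let $p^*$ be centred with kernel $k(x,x')(1-\varepsilon)^{|t-t'|/2}$. Suppose the static MIG of $k$ after $n$ queries is $\tilde{\mathcal O}(n^a)$, with $a\in[0,1)$. Then, suitably tuned, the focused variant satisfies*
$$\mathbb ER_T=\tilde{\mathcal O}\Big(\sqrt M\,\big(T\varepsilon^{\frac{1-a}{3-a}}+T^{\frac{1+a}2}+\sqrt{T\log2M}\big)\Big).$$

*Proof.* Divide time into blocks of length $n$. For a block starting at $t_0$, the probe runs $n$ steps of static Thompson sampling on $f(\cdot,t_0)$ and selects one of its queries uniformly at random. The expected gap of this arm at $t_0$ is $\tilde{\mathcal O}(n^{(a-1)/2})$. Within the block, its expected value is multiplied by a factor in $[1-n\varepsilon,1]$. So the total loss is $\tilde{\mathcal O}(Tn^{(a-1)/2}+Tn\varepsilon)$. The runs are independent given $f$, so the information is $\tilde{\mathcal O}(Tn^{a-1})$. Take $n=\min\{T,\lceil\varepsilon^{-2/(3-a)}\rceil\}$ and apply Theorem 4.1. ∎

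The exponent of $\varepsilon$ is twice that of Ziomek et al. (2025). It also exceeds the known-prior exponent $\frac{1-a}{4-a}$ of Mandl and Kekkonen (2026).

## 7 HARD INSTANCES

One might hope for regret within a constant factor of $\mathrm{OPT}_T+\sqrt T$. This is impossible even with two candidates.

**Theorem 7.1.** *Let $R=1/10$. For arbitrarily large $T$ there are two centred Gaussian priors on $N\le T$ arms with the following properties.*

1. *Each has $\mathrm{OPT}_T^p=\tilde{\mathcal O}(\sqrt T)$ and $\mathcal C_T^p=\tilde{\mathcal O}(T^{3/4})$.*
2. *Every algorithm has expected regret $\tilde\Omega(T^{3/4})$ under at least one of them.*

On this pair, Theorem 4.1 is tight up to logarithms. The best achievable regret is given by the minimum information gain and is polynomially larger than the known-prior regret.

The second instance shows that Gaussianity is essential.

**Theorem 7.2.** *Let $R=1$. For large $T$ there are $\mathcal O(\log^3T)$ non-Gaussian priors, on $\mathcal O(\log^3T)$ arms with values in $[0,3]$, such that each has $\mathrm{OPT}^p_T\le3$ and every algorithm has expected regret at least $T/3$ under one of them.*

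For Gaussian priors with the same parameters, Theorem 4.2 gives $\tilde{\mathcal O}(\sqrt T)$. So no master algorithm can do for arbitrary time-varying problems what Regret Balancing does for static ones. The proofs are in Supplementary Sections C and D.

## 8 CONCLUSIONS

On a fixed finite domain, a time-varying GP bandit is learnable under an unknown prior exactly when it is learnable under each candidate. The minimum information gain determines when this happens, and it bounds the regret on large domains as well.

Several questions remain open. Our bounds hold in expectation, and tuning $\eta$ requires an upper bound on $\mathcal C_T^{p^*}$ or $\mathrm{OPT}_T^{p^*}$. We have not determined the best exponent relating known-prior and unknown-prior regret: Theorem 7.1 uses many arms, so it does not match Theorem 4.2. We also do not know whether statements 1 and 3 of Corollary 6.2 remain equivalent on growing domains without the condition on $\bar\gamma_T^p$.

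# Supplementary Materials

## A Proof of Lemma 3.2

Let $Q^p$ be the predictive density of $y_t$ under $p$, given $(\mathcal D_{t-1},x_t)$. Then
$$\log\frac{\omega_t(p^*)}{\omega_{t+1}(p^*)}=\log\sum_p\omega_t(p)\sqrt{\frac{Q^p(y_t)}{Q^{p^*}(y_t)}}\le\sum_p\omega_t(p)\left(\sqrt{\frac{Q^p(y_t)}{Q^{p^*}(y_t)}}-1\right).$$
The left side sums over $t$ to at least $-\log M$. Taking expectations,
$$\sum_t\mathbb E\sum_p\omega_t(p)\Big(1-\int\sqrt{Q^pQ^{p^*}}\Big)\le\log M.$$
Both densities are Gaussian with variance at most $v$. If their means differ by $d$, the bracket is at least $1-e^{-d^2/(8v)}\ge d^2/(8v+d^2)$. The clipped means differ by some $\bar d\le\min\{|d|,2H\}$, so the bracket is at least $\bar d^{\,2}/(8v+4H^2)$. Jensen's inequality over $p\sim\omega_t$ finishes the proof. ∎

## B Proof of Theorem 6.1

Take $\delta=\rho$ throughout.

**Part (A)** Let $Z$ observe each available pair $(x,t)$ once, with noise variance $\lambda R^2$ and $\lambda\ge1$. For every $t$, its posterior covariance satisfies $(I+G_{T+1}/\lambda)^{-1}\preceq\lambda(I+G_t)^{-1}$. Lemma 5.3 and (5) give $\ell(Z)\le38\beta^2\lambda\rho T$. Moreover,
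$$I(f;Z)\le\frac{\operatorname{tr}G_{T+1}}{2\lambda}\le\frac{NT}{2\lambda R^2}.$$
Choosing $\lambda=(N/\rho^2)^{1/3}$ proves the claim.

**Part (B)** Fix a policy with expected regret at most $\rho T$. We show that the matrix of features it queries is close in nuclear norm to the deterministic matrix $\bar A$ with columns $\mathbb E\phi(x_t^*,t)$.

*A path of runs.* We use the Maurey–Pisier rotation (Pisier, 1986). Let $w'$ be an independent copy of $w$, and set
$$n=\lceil\rho^{-1/2}\rceil,\qquad\psi=\frac{\pi}{2n},\qquad w_i=\cos(i\psi)\,w+\sin(i\psi)\,w'.$$
For $0\le i<n$, run the policy on $w_i$ with fresh noise and randomness, and let $a^i_t$ be its arms. Let $a^n_t$ be the optimal arms for $w_n=w'$. Write $A^i$ for the matrix with columns $A^i_t=\phi(a_t^i,t)$. Given run $i$, the vector $w_i$ is Gaussian with covariance $\Sigma_i=(I+R^{-2}A^iA^{i\top})^{-1}$.

*Neighbouring runs.* We have $w_i=\cos\psi\,w_{i+1}+\sin\psi\,z$, where $z$ is standard Gaussian and independent of $(w_{i+1},a^{i+1})$. Evaluating $a^{i+1}_t$ on $w_i$ instead of $w_{i+1}$ therefore lowers its expected value by
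$$(1-\cos\psi)\,\mathbb E\langle A_t^{i+1},w_{i+1}\rangle\le\tfrac{\psi^2}2(\beta+\delta)\le3\beta\rho,$$
by Lemma 3.1. So on $w_i$, the sequences $a^i$ and $a^{i+1}$ have combined expected regret at most $(2+3\beta)\rho T$.

Condition on run $i$. Then $a^i_t$ is constant, hence independent of $a_t^{i+1}$, and Lemma 5.1 applies to the posterior. Writing $\|u\|_\Sigma^2=u^\top\Sigma u$, we obtain
$$\sum_t\mathbb E\|A^i_t-A^{i+1}_t\|_{\Sigma_i}\le91\beta^2\rho T.$$

*The endpoints.* Let $W=R^{-2}\sum_{i<n}A^iA^{i\top}$, $\Sigma=(I+W)^{-1}$ and $U=A^0-A^n$. Since $\Sigma\preceq\Sigma_i$ and $n\le2\rho^{-1/2}$, the triangle inequality gives
$$\sum_t\mathbb E\|U_t\|_\Sigma\le182\beta^2\sqrt\rho\,T.$$
Let $Q$ project onto the eigenvectors of $W$ with eigenvalue above $\lambda=\rho^{-3/4}$. Its rank is at most $\operatorname{tr}W/\lambda\le nT/(\lambda R^2)$. Also $\|U\|_F\le2\sqrt T$, and $\|(I-Q)u\|\le\sqrt{2\lambda}\,\|u\|_\Sigma$ for every $u$. Hence
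$$\mathbb E\|U\|_*\le\mathbb E\big[\sqrt{\operatorname{rank}Q}\,\|U\|_F\big]+\sum_t\mathbb E\|(I-Q)U_t\|\le C\beta^2\rho^{1/8}T.$$
The matrix $A^n$ is independent of $A^0$ and has mean $\bar A$. By Jensen's inequality, the same bound holds for $\mathbb E\|A^0-\bar A\|_*$.

*The probe.* Put a standard Gaussian vector $w''$ in the seed and simulate the policy on $\Pi w+(I-\Pi)w''$. This requires only the measurements $u_t=\Pi\phi(a_t,t)/R$. The simulated function has the law of $f$, and it has the same differences between available arms as $f$. Thus $\ell(Z)\le\rho T$ and
$$I(f;Z)=\mathbb E\,\Psi(\Pi A^0),\qquad\Psi(A)=\sum_j\tfrac12\log\big(1+s_j(A)^2/R^2\big),$$
where the $s_j$ are the ordered singular values.

Each summand is $1/(2R)$-Lipschitz in $s_j$. Mirsky's (1960) inequality states that $\sum_j|s_j(A)-s_j(A')|\le\|A-A'\|_*$. Since $\Psi(\Pi\bar A)=\bar\gamma_T^p$, we conclude that
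$$I(f;Z)\le\bar\gamma^p_T+C\beta^2\rho^{1/8}T.$$
Substituting into the definition of $\mathcal C_T^p$ proves (B). ∎

## C Proof of Theorem 7.1

Let $n$ be large, let $\mathcal X=[n]$, and let $w^1,w^2\sim\mathcal N(0,I_n)$ be independent. Under prior $j\in\{1,2\}$ there are three phases, and $f$ is zero at unavailable arms.

| Phase | Length | $\mathcal X_t$ | $f(x,t)$ |
|---|---|---|---|
| 1 | $n$ | $\{1,2\}$ | $w^x_t$ |
| 2 | $n_2=\lceil2n^{0.9}\rceil$ | $[n]$ | $w^j_x$ |
| 3 | $n_3=\lfloor n^2/\log^2n\rfloor$ | $[n]$ | $w_x^j/\sqrt n$ |

Thus $n=\tilde\Theta(\sqrt T)$. We write $w=w^j$, and $\bar\Phi$ for the standard normal tail.

**Known prior** Let $b=\sqrt{2\log n}$. Play arm $j$ in phase 1 and shortlist the indices whose observation is at least $0.8b$. Each index is shortlisted independently with probability at most $n^{-0.63}$. The maximum of $w$ exceeds $0.9b$ except with superpolynomially small probability. The noise at its index is below $-0.1b$ with probability at most $1/n$. So with probability $1-\mathcal O(1/n)$, the list contains the best index and has at most $n^{0.4}$ members.

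In phase 2, query each member $\lceil\sqrt n\rceil$ times. In phase 3, play the member with the highest phase-2 average. If the list is empty or too long, play arbitrarily.

Let $s=n^{-1/4}\sqrt{\log n}$. With probability $1-\mathcal O(1/n)$, all averages are accurate to within $s/2$. The selected arm is then suboptimal by at most $s$, and only if the two largest coordinates differ by at most $s$. Let $M_i=\max_{k\ne i}w_k$, and let $w_{(2)}$ be the second largest coordinate. The normal hazard rate at $z$ is at most $|z|+1$, so such a small difference has probability
$$\sum_i\mathbb E\big[\bar\Phi(M_i)-\bar\Phi(M_i+s)\big]\le s\sum_i\mathbb E\big[\bar\Phi(M_i)(|M_i|+2)\big]=s\,\mathbb E\big[|w_{(2)}|+2\big]=\tilde{\mathcal O}(s).$$
By Cauchy–Schwarz, the failure events add $\tilde{\mathcal O}(n^{-1/2})$ to the expected gap. The expected gap in $w$ is therefore $\tilde{\mathcal O}(n^{-1/2})$, and each phase costs $\tilde{\mathcal O}(n)$.

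The first two phases form a probe with loss $\tilde{\mathcal O}(n)$ and information $\mathcal O(n)$. This proves the first statement.

**Unknown prior** Phase 1 has the same law under both priors, and step $t$ observes only one of $w^1_t$ and $w^2_t$. So for some $j$, the set $J$ of coordinates of $w^j$ that are unobserved in phase 1 has $\mathbb E|J|\ge n/2$. We work under that prior.

Given $\mathcal D_T$, the coordinates $w_i$ are independent with laws $\mathcal N(\mu_i,\sigma_i^2)$. Phases 2 and 3 supply total precision $100(n_2+n_3/n)$. The coordinates in $J$ are standard Gaussian given the data of phase 1. Hence
$$\mathbb E\sum_{i\in J}\mu_i^2=\mathbb E\sum_{i\in J}(1-\sigma_i^2)=\mathcal O(n/\log^2n).$$

Define $u$ by $\bar\Phi(u)=1/(8n)$, so that $u^2=\Theta(\log n)$. Call $i\in J$ *fresh* if $|\mu_i|\le1/u$ and $\sigma_i^2\ge1-u^{-2}$. By Markov's inequality, the expected number of fresh indices is at least $n/2-o(n)$. For a fresh index and large $n$,
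$$P(w_i>u+1/u\mid\mathcal D_T)\ge\bar\Phi(u+4/u)\ge\frac{e^{-5}}{8n}.$$

Fix a step $t$ in phase 3. The events
$$E_i=\{w_i>u+1/u,\ M_i\le u,\ x_t\ne i\}$$
are disjoint, and on each of them the regret is at least $1/(u\sqrt n)$. Using conditional independence and $P(M_i>u)\le1/8$,
$$\sum_iP(E_i)\ge\frac{e^{-5}}{8n}\Big(\frac n2-o(n)-1-\frac n8\Big)=\Omega(1).$$
The expected regret is therefore $\Omega(n_3/(u\sqrt n))=\tilde\Omega(T^{3/4})$. ∎

## D Proof of Theorem 7.2

Let $r=\lceil4\log T\rceil$ and $n=\lceil\log_2T\rceil$. Let $k$ be the smallest positive integer with $2^k\ge4rnk$. Set $N=2^k=\mathcal O(\log^3T)$ and $L=rnk\le N/4$.

Divide time into blocks of $n$ segments, each of length $L$, truncating the last block. Each segment has one *live* arm, and all other arms have value zero. Under prior $j\in[N]$, every live arm of the first block is $j$. The live arms of later segments are independent and uniform.

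The live arms of block $b+1$ form a string of $nk$ bits. Split it into $n$ shares, chosen uniformly subject to their bitwise XOR being that string. During segment $i$ of block $b$, the live arm spells out share $i$, showing each bit for $r$ steps as the value $1$ or $3$.

**Known prior** Start on arm $j$ and decode each block to find the live arms of the next. Until the first error, each bit is misread with probability at most $e^{-r/2}\le T^{-2}$. An error therefore occurs with probability at most $1/T$, and the expected regret is at most $3$.

**Unknown prior** Draw $j$ uniformly. Say that a segment is *hit* if its live arm is played during it, and that a block is *complete* if all $n$ of its segments are hit.

Consider a second environment in which all shares are independent and uniform. In the real environment, any $n-1$ shares of a block are also independent and uniform given the live arms. By drawing each share when its segment is first hit, we can couple the two environments until a block is completed.

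In the second environment, the live arm of any segment after the first block is uniform given the past. The learner sees pure noise until it finds that arm, so it hits the segment with conditional probability at most $L/N\le1/4$. The same bound holds for the very first segment. Hence some block is completed with probability at most $1/4+T4^{-n}\le1/3$. The expected number of plays of live arms after the first block is at most $T/4$.

Every play of a non-live arm costs at least $1$. The regret in the real environment, averaged over $j$, is thus at least $\frac23(T-nL)-\frac T4$, which exceeds $T/3$ for large $T$. ∎
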